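# Tracking the Cut of a Switching Graph Labeling Is Hard, Even on a Line

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online prediction of a graph labeling that changes over time, and ask whether the learner can be charged only for the edges that enter or leave the cut. The efficient algorithms of Herbster and Robinson [20] are also charged for every cut edge whose two labels are exchanged. We show that the obstacle to removing this charge is computational.

Let $\Phi_1$ be the initial cut-size and $D$ the total number of changes to the cut. In exponential time, $O((\Phi_1+D+1)\log n)$ mistakes suffice on any connected $n$-vertex graph. Assuming that random noisy 3-XOR is hard, every polynomial-time learner with a bound $O(\Phi_1\log n)+\mu(D+1)$ has $\mu=n^{\Omega(1)}$, even on a line. Under a quantitatively stronger assumption we also rule out every bound of the form $(\Phi_1+D+1)\,2^{o(\sqrt{\log n})}$, and we obtain a computational–statistical gap for PAC learning in the plane. We complement these results with a deterministic polynomial-time algorithm that has $\mu=O(\sqrt{n\log n})$.

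## 1 Introduction

Switching graph label prediction is a game between `Nature` and a `learner` on a known graph with vertices $1,\dots,n$. On trial $t$, `Nature` holds a hidden labeling $u_t\in\{-1,1\}^n$ and names a vertex $i_t$. The `learner` guesses its label and is then shown $y_t=u_t(i_t)$. Between trials the labeling may change without notice. A bound on the number of mistakes $M$ is *smooth* if a small change costs few mistakes. A single labeling is measured by the size of its cut, so it is natural to measure a change by the number of edges that enter or leave the cut. We ask whether an efficient learner can be smooth in this sense.

As an example, take a chain of devices in which each link either preserves or inverts the polarity of a signal. Toggling one link changes one edge of the cut, but it negates every label downstream. The event takes about $\log n$ bits to describe, so one expects it to cost about $\log n$ mistakes. With unlimited computation it does. We show that in polynomial time it costs $n^{\Omega(1)}$ mistakes, unless the learner gives up its $O(\Phi_1\log n)$ guarantee for the initial labeling or noisy 3-XOR is easy.

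Section 2 reviews earlier work and states our hardness assumptions. Section 3 gives the lower bounds and the construction behind them. Section 4 gives an algorithm that pays roughly the square root of the cut-size for an event that can cost the whole cut-size in the bound of [20]. Section 5 lists open problems. Proofs are deferred to the appendices.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$, and $[\text{pred}]$ for the indicator of a predicate. The *cut* of a labeling $u$ is the set $\operatorname{cut}(u)$ of edges whose endpoints have different labels. Its size is $\Phi(u)$. We set $\Phi_1=\Phi(u_1)$ and $\Phi_{\max}=\max_t\Phi(u_t)$, and define
$$d(u,u')=|\operatorname{cut}(u)\,\triangle\,\operatorname{cut}(u')|+[u(1)\ne u'(1)],\qquad D=\sum_{t<T}d(u_t,u_{t+1}).$$
The indicator is there because a cut determines a labeling only up to sign.

The *line* has the edges $(v,v+1)$ for $v<n$. The *flip* at $a\in[n]$ negates the labels of $a,\dots,n$. On the line, $d(u,u')$ is the least number of flips that turn $u$ into $u'$. Negating an interval takes at most two flips. In the lower bounds we identify the label $(-1)^x$ with the bit $x\in\mathbb F_2$.

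## 2 Related Work

Online graph label prediction began with [19]. Herbster, Lever and Pontil [16] reduced it to the line. A depth-first traversal of a spanning tree produces a line, the *spine*, on which every cut-size is at most twice its value on the tree. For a fixed labeling this gives $O((\Phi_1+1)\log n)$ mistakes. With a uniformly random spanning tree, the cut-size is replaced in expectation by the resistance-weighted cut-size [9].

The set $\operatorname{cut}(u)\triangle\operatorname{cut}(u')$ is the cut of the coordinatewise product of $u$ and $u'$. Passing to the spine therefore at most triples $D$. We state our upper bounds for the line, and they hold on every connected graph.

### 2.1 Switching Prediction

Bounds that charge per switch go back to [21, 24], and bounds that charge for the size of a switch to [5, 22]. The closest work is that of Herbster and Robinson [20]. On the line, their cluster specialists algorithm makes
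$$O\Big((\Phi_1+1)\log n+\sum_{t<T}H(u_t,u_{t+1})\,\big(\log n+\log k+\log\log T\big)\Big)\tag{1}$$
mistakes on a sequence with $k$ segments. A variant loses a factor $\log n$ and takes $O(\log n)$ time per trial. Their divergence can be written as
$$H(u,u')=|\operatorname{cut}(u)\triangle\operatorname{cut}(u')|+\#\{\text{edges in both cuts whose two labels are exchanged}\}.$$
For a single flip the second term can be as large as $\Phi(u)$. Our question is whether that term can be dropped.

A different model charges less for returning to an earlier labeling [17, 18]. Assos, Brahmbhatt and Hazan [4] recently proved conditional lower bounds for such long-term memory in online convex optimization. We know of no earlier computational lower bound for smooth switching on a line.

### 2.2 Noisy XOR

A *system* on $N$ variables is a list $G$ of triples $(a,b,c)\in[N]^3$. An *$\eta$-sample* of $G$ has one bit
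$$s(a)+s(b)+s(c)+e$$
for each triple. Here the secret $s\in\mathbb F_2^N$ is uniform, and the noise bits $e$ are independent and equal 1 with probability $\eta$. The *advantage* of a circuit is the absolute difference between its acceptance probabilities on $(G,\text{sample})$ and on $(G,\text{uniform bits})$.

**Assumption 1.** There is $\varepsilon\in(0,\frac12)$ with the following property. Let $G$ consist of $\lceil N^{1+\varepsilon}\rceil$ independent uniform triples of distinct variables, and let $\eta=N^{-\varepsilon}$. For every constant $C$, the largest advantage of a circuit of size $N^C$ tends to 0 as $N\to\infty$.

Assumptions of this kind originate with Feige [12] and Alekhnovich [1]. Applebaum, Barak and Wigderson [2] built public-key encryption from the search version, with about $N^{1.4}$ equations and noise about $N^{-0.2}$. For us $\varepsilon$ may be arbitrarily small. At this density, sum-of-squares refutation needs degree $\widetilde\Omega(N^{1-2\varepsilon})$ [23].

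Our main theorem uses only Assumption 1. Its refinements need a much smaller advantage. A random system has a short linear dependency with inverse-polynomial probability, so, as in [1, 3], the stronger assumption refers to fixed systems.

**Assumption 2.** There are $\varepsilon\in(0,\frac12)$ and systems $G_N$ of $\lceil N^{1+\varepsilon}\rceil$ triples with the following property for $\eta=N^{-\varepsilon}$. For every constant $C$ and all large $N$, circuits of size $N^{C\log N}$ have advantage at most $N^{-C\log N}$.

A typical random system with small $\varepsilon$ is the natural candidate. We need only one hard family. In particular we do not assume hardness on every expander, a type of conjecture to which [7] gives counterexamples.

Random constraints have been used to prove gaps for sparse halfspaces [11] and tensor completion [6]. There a single example names three variables, so it can encode an equation directly. In our problem an example has only two coordinates, its vertex and its time. This is the difficulty the reduction must overcome.

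## 3 Switching Cuts

We first record what is possible without a limit on running time. The proof combines Halving with a share update [21, 24].

**Proposition 3.** *There is a deterministic exponential-time learner on the line with $M\le 2(\Phi_1+D+1)\log(4n)$.*

The lower bounds apply to arbitrary randomized learners, and they use only short sequences that are fixed in advance.

**Definition 4.** Let $A$ and $\mu$ be functions of $n$. A learner is *$(A,\mu)$-smooth* if, for every fixed sequence of at most $n$ labelings and queries on the $n$-vertex line,
$$\mathbb E[M]\le A\,\Phi_1\log n+\mu\,(D+1).$$
It is *efficient* if it takes $\operatorname{poly}(n)$ time per trial.

The learner of Proposition 3 is $(O(1),O(\log n))$-smooth. So is any learner that satisfies (1) with $d$ in place of $H$. Our main result is that an efficient learner pays exponentially more per change.

**Theorem 5.** *Suppose that Assumption 1 holds. For every constant $A$ there is $\gamma>0$ such that every efficient $(A,\mu)$-smooth learner has $\mu\ge n^{\gamma}$ for all large $n$.*

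Paying more for the initial labeling does not restore a polylogarithmic cost.

**Theorem 6.** *Suppose that Assumption 2 holds. There is $\gamma>0$ such that every efficient $(A,\mu)$-smooth learner with $2\le A\le2^{\sqrt{\log n}}$ has, for all large $n$,*
$$\mu\ge n^{\gamma/\log A}.$$

An initial cost of $\Phi_1\operatorname{polylog}n$, as in the fast algorithm of [20], thus forces $\mu=n^{\Omega(1/\log\log n)}$. A bound of the form $\mu\,(\Phi_1+D+1)$ forces $\mu=2^{\Omega(\sqrt{\log n})}$.

In our hard sequences the label of vertex 1 is known and never changes. Both theorems therefore hold when $D$ counts only changes to the cut. They also hold for switching *similarity* prediction in the sense of [13], since we may ask whether $i_t$ has the same label as vertex 1.

The construction has a consequence for batch learning as well. Let $\mathcal R_K$ be the class of symmetric differences of at most $K$ axis-parallel rectangles in the grid $[K^2]\times[K^2]$. A *PAC learner* must, under every distribution, return with probability at least $9/10$ a circuit with error at most $1/10$. Since $\log|\mathcal R_K|=O(K\log K)$, that many examples suffice. For *unions* of $K$ rectangles, $K\operatorname{polylog}K$ examples suffice in polynomial time [8].

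**Corollary 7.** *Under Assumption 2, every $\operatorname{poly}(K)$-time PAC learner for $\mathcal R_K$ uses $K\cdot2^{\Omega(\sqrt{\log K})}$ examples.*

### 3.1 Sweeps

A *sweep* queries each vertex of a fixed set once. A *rectangle* of a sweep is the set of those vertices that lie in a given interval of the line and are queried in a given interval of time. `Nature` can negate the observed labels on a rectangle with at most four flips: it negates the interval, and later restores it.

**Two sweeps.** Give each triple $(a,b,c)$ of a system its own vertex, and order the vertices by $c$. Let the initial labeling $Y$ be uniformly random.

- The first sweep visits the vertices in order of $a$ and shows $Y+s(a)$.
- The second visits them in order of $b$ and shows $Y+s(b)+s(c)+e$.

Each variable accounts for at most three rectangles, and each nonzero noise bit for one. The first sweep is uniform, and the sum of the two sweeps is a noisy XOR sample. Both sweeps therefore look random, and each initial bit has produced two unpredictable labels.

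A factor of two is not enough, because the learner is allowed $A\log n$ mistakes per initial cut edge. We gain the factor $\log n$ by binary search (Appendix D). To gain the factor $A$ we iterate the doubling along a binary tree, as in the construction of Goldreich, Goldwasser and Micali [14]. Every level of the tree must still consist of few rectangles. We arrange this by reading the coordinates of a vertex in opposite orders in space and in time. Pătraşcu [25] used such a reversal to turn the edges of a butterfly network into rectangles.

**Many sweeps.** Fix a depth $L$. For each *level* $\ell\in[L]$ fix integers $m_\ell,N_\ell$ and a noise rate $\eta_\ell$, and let $\theta$ satisfy
$$N_\ell/m_\ell\le\theta,\qquad \eta_\ell\le\theta\qquad\text{for all }\ell.\tag{2}$$
Let $P=[m_1]\times\dots\times[m_L]$, placed along the line in lexicographic order. For $p\in P$, write $p_{<\ell}$ and $p_{>\ell}$ for its coordinates before and after the $\ell$-th. An *$\ell$-fiber* is a set of $m_\ell$ points that agree outside coordinate $\ell$.

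For each $\ell$ and each possible value $q$ of $p_{>\ell}$, take a system $G_{\ell,q}$ of $m_\ell$ triples on $N_\ell$ variables, sorted by third entry. The systems may be random, but different levels are independent. Let $(a_\ell(p),b_\ell(p),c_\ell(p))$ be triple number $p_\ell$ of $G_{\ell,p_{>\ell}}$.

We define $Y_\nu\in\mathbb F_2^P$ for every binary string $\nu$ of length at most $L$. The root vector $Y_\emptyset$ is uniform. For $\nu$ of length $\ell-1$, draw a uniform secret $s_{\nu,F}\in\mathbb F_2^{N_\ell}$ for each $\ell$-fiber $F$, and a Bernoulli$(\eta_\ell)$ bit $e_\nu(p)$ for each point $p$. All these draws are independent. For $p\in F$, put
$$\begin{aligned}Y_{\nu0}(p)&=Y_\nu(p)+s_{\nu,F}(a_\ell(p)),\\ Y_{\nu1}(p)&=Y_\nu(p)+s_{\nu,F}(b_\ell(p))+s_{\nu,F}(c_\ell(p))+e_\nu(p).\end{aligned}\tag{3}$$

There is one sweep for each $w\in\{0,1\}^L$, and it shows the labels $Y_w$. Let $\kappa_\ell=a_\ell$ if $w_\ell=0$, and $\kappa_\ell=b_\ell$ if $w_\ell=1$. Sweep $w$ visits $P$ in the lexicographic order of the key
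$$\big(\kappa_L(p),\,p_L,\ \kappa_{L-1}(p),\,p_{L-1},\ \dots,\ \kappa_1(p),\,p_1\big).\tag{4}$$
This order depends only on $w$ and the systems.

The next two lemmas say that the sweeps are cheap for `Nature` and hard for the `learner`.

**Lemma 8.** *For every $w$, the vector $Y_w+Y_\emptyset$ is a sum of indicators of rectangles of sweep $w$. The expected number of rectangles is at most $3L\theta|P|$.*

The *level-$\ell$ challenge* consists of all the systems $G_{\ell,q}$, each with an independent $\eta_\ell$-sample.

**Lemma 9.** *Suppose that, for every $\ell$, circuits of size $S+\operatorname{poly}(2^L|P|)$ have advantage at most $\delta$ in telling the level-$\ell$ challenge from the same systems with uniform bits. Fix $w\in\{0,1\}^L$ and $p\in P$. A circuit of size $S$ that is given the systems and all the other labels of all the sweeps outputs $Y_w(p)$ with probability at most $\frac12+L\delta$.*

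## 4 A Square-Root Algorithm

We now show that an efficient learner can avoid most of the charge for exchanged labels. Divide the line into blocks. A flip disturbs the interior of at most one block, and each other block is either unchanged or negated as a whole. Within a block we predict the *product* of the current label and an earlier label. Negating the whole block then corrupts only one such product.

We learn the products with Christiano's log-determinant method [10] for online max-cut [15]. To obtain a bound in terms of the cut-size, we apply it to intervals that are refined as mistakes occur.

The algorithm runs in *epochs* of $B$ mistakes, and we set $b=\lceil\sqrt B\rceil$. It maintains *cells*, each with an interval of vertices. The intervals of the *live* cells partition the line. A *block* is a run of consecutive live cells, and it may hold a *reference*, which is a cell together with a label. The algorithm also keeps a list $Q$ of triples $(z,z',\sigma)$, where $z,z'$ are cells and $\sigma\in\{-1,1\}$. Let $X^*$ maximize
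$$F(X)=\sum_{(z,z',\sigma)\in Q}\sigma X_{zz'}+8\ln\det(I+X)\tag{5}$$
over positive semidefinite matrices with unit diagonal, indexed by all cells created in the epoch. Let $\widetilde X$ approximate $X^*$ to within $1/4$ in every entry.

> **Algorithm 1: Blockwise Products** (parameter $B$)
>
> An epoch starts with one cell $[1,n]$, one block without a reference, and $Q$ empty.
>
> On trial $t$, let $z$ be the live cell containing $i_t$, and let $\beta$ be its block. If $\beta$ has a reference $(z',y')$, predict $y'\operatorname{sign}(\widetilde X_{zz'})$, with $\operatorname{sign}(0)=1$. Otherwise predict $1$.
>
> After a mistake:
> 1. If $\beta$ has a reference, append $(z,z',y_ty')$ to $Q$. In either case, make $(z,y_t)$ the reference of $\beta$.
> 2. If this is the 48th mistake in $z$, retire $z$. Replace it in $\beta$ by two new cells for the halves of its interval, or by one new cell if the interval is a single vertex.
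> 3. If $\beta$ now has $2b$ live cells, replace it by two blocks of $b$ cells, both without references.
> 4. If this is mistake number $B$ of the epoch, start a new epoch.

**Theorem 10.** *Weighted Majority over $O(\log n)$ copies of Algorithm 1 is a deterministic learner that takes $\operatorname{poly}(n)$ time per trial and, on sequences of any length, makes*
$$O\Big((\Phi_1+1)\log n+D\,\big(\log n+\sqrt{\Phi_{\max}\log n}\,\big)\Big)$$
*mistakes. In particular it is $(O(1),O(\sqrt{n\log n}))$-smooth.*

## 5 Conclusion

Consider learners that pay $O(\Phi_1\log n)$ for the initial labeling. One change to the cut costs them $O(\log n)$ mistakes in exponential time and, under Assumption 1, $n^{\Theta(1)}$ mistakes in polynomial time. The term for exchanged labels in the divergence of [20] therefore cannot be dropped by any efficient method. Some hardness assumption is to be expected, since the predictions in Proposition 3 can be computed in space polynomial in $n$ and $T$.

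Our exponents do not match. The upper exponent is $1/2$, while the lower exponent is a small constant that decreases with $A$. We also do not know whether $A=\mu=n^{o(1)}$ is possible, because Theorem 6 gives only $2^{\Omega(\sqrt{\log n})}$ in that case. The loss arises because each doubling of the number of sweeps multiplies the length of the line by the size of a system.

# Appendix

We allow circuits to use randomness that is independent of their input. By averaging, this randomness can be fixed without reducing the advantage or the probability of success.

## A Proof of Proposition 3

Keep a weight on every labeling. A *share step* moves the weight by applying each of the $n$ flips independently with probability $1/(4n)$. The fraction of the weight of $u$ that moves to $u'$ is at least
$$\Big(1-\frac1{4n}\Big)^n(4n)^{-d(u,u')}\ge\frac34\,(4n)^{-d(u,u')}.$$

Start with unit weight on the all-ones labeling and apply a share step. Predict by weighted majority. After a mistake, delete the weight of the labelings that were wrong, and apply a share step.

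Just after the $M$-th deletion, the total weight is at most $2^{-M}$. The weight that follows the true labelings through the $M$ mistaken trials is never deleted. By the triangle inequality for $d$, it is at least $(3/4)^M(4n)^{-(\Phi_1+1+D)}$. Hence $M\log\frac32\le(\Phi_1+D+1)\log(4n)$, and $\log\frac32>\frac12$. ∎

## B Proof of Lemma 8

By (3), $Y_w+Y_\emptyset$ is a sum of $L$ increments, one for each level. Fix a level $\ell$ and an $\ell$-fiber $F=\{p:p_{<\ell}=r,\ p_{>\ell}=q\}$.

For every $j$, the value $\kappa_j(p)$ depends only on $p_j,\dots,p_L$. Therefore each of the sets
$$\{p:p_{>\ell}=q\}\qquad\text{and}\qquad\{p:p_{>\ell}=q,\ \kappa_\ell(p)=x\}$$
is obtained by fixing a prefix of the key (4), and is an interval in time. The sets
$$\{p:p_{<\ell}=r\}\qquad\text{and}\qquad\{p:p_{<\ell}=r,\ p_\ell\in I\},$$
for an interval $I\subseteq[m_\ell]$, are intervals in space.

It follows that $\{p\in F:\kappa_\ell(p)=x\}$ is a rectangle. Since $G_{\ell,q}$ is sorted by third entry, the condition $c_\ell(p)=x$ on $F$ says that $p_\ell$ lies in some interval. So $\{p\in F:c_\ell(p)=x\}$ is a rectangle too. A single point is also a rectangle.

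On $F$, the level-$\ell$ increment is thus a sum of at most $2N_\ell$ rectangles, plus one for each nonzero noise bit. There are $|P|/m_\ell$ fibers. By (2), the expected number of rectangles for this level is at most $2N_\ell|P|/m_\ell+\eta_\ell|P|\le3\theta|P|$. Summing over the levels finishes the proof. ∎

## C Proof of Lemma 9

Fix $w$ and $p$. Let $P_\ell=\{p'\in P:p'_{<\ell}=p_{<\ell}\}$, so that
$$P=P_1\supseteq P_2\supseteq\dots\supseteq P_L\ni p.$$
The set $P_\ell$ is a union of $\ell$-fibers, exactly one for each system $G_{\ell,q}$.

For $0\le\ell\le L$, *hybrid $\ell$* generates the vectors from the root downwards by (3), with one exception. For each $j\in[\ell]$, the two children of the string $w_{<j}$ receive fresh uniform bits on $P_j$. Hybrid 0 is the real construction. In hybrid $L$, the bit $Y_w(p)$ is uniform and independent of the circuit's input, so the circuit succeeds with probability $\frac12$. It suffices to show that its success probabilities in hybrids $\ell-1$ and $\ell$ differ by at most $\delta$.

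Put $\nu=w_{<\ell}$ and consider hybrid $\ell-1$. On $P_\ell$, the vector $Y_\nu$ consists of fresh uniform bits. For $\ell=1$ this is the definition of the root, and for $\ell>1$ it follows from $P_\ell\subseteq P_{\ell-1}$. These bits are used only to compute $Y_{\nu0}$ and $Y_{\nu1}$ on $P_\ell$. The same is true of the secrets $s_{\nu,F}$ with $F\subseteq P_\ell$, and of the noise $e_\nu$ on $P_\ell$. By (3), on $P_\ell$ we have
$$(Y_{\nu0},Y_{\nu1})=(U,\ U+R).$$
Here $R$ consists of one independent $\eta_\ell$-sample of each $G_{\ell,q}$. The vector $U$ is uniform, and it is independent of $R$ and of all the randomness used elsewhere.

Now suppose that we are given the level-$\ell$ systems and a vector $R\in\mathbb F_2^{P_\ell}$. Draw a uniform $U$ and set the two children of $\nu$ to $(U,U+R)$ on $P_\ell$. Generate everything else as in hybrid $\ell-1$. Run the circuit, and accept if it outputs $Y_w(p)$.

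If $R$ comes from the level-$\ell$ challenge, this experiment is hybrid $\ell-1$. If $R$ is uniform, it is hybrid $\ell$. The test has size $S+\operatorname{poly}(2^L|P|)$, so its two acceptance probabilities differ by at most $\delta$. ∎

## D Proofs of Theorems 5 and 6

Call a family of parameters and systems, indexed by $n$, *hard* if, for every constant $C$ and all large $n$, circuits of size $n^C$ have advantage at most $1/(10L)$ on the challenge of every level.

**Lemma 11.** *Suppose that a hard family has $|P|\le\sqrt n$ and $48A\le2^L\le n^{1/4}$. Then every efficient $(A,\mu)$-smooth learner has $\mu\ge1/(104L\theta)$ for all large $n$.*

*Proof.* Let $J=\lfloor\frac12\log n\rfloor$, so that $J\ge\frac13\log n$ for large $n$.

**The initial labeling.** Starting at vertex 1, give each $p\in P$, in order, a segment of $2^J$ consecutive vertices with offsets $0,\dots,2^J-1$. Draw independent uniform $J$-bit integers $\tau(p)$. The vertex at offset $x$ in the segment of $p$ receives the bit $[x\le\tau(p)]$. Unused vertices receive 0. Then $\Phi_1\le2|P|$. Trial 1 queries vertex 1 under this labeling.

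**The phases.** There follow $J$ phases. In phase $j$, the *probe* of $p$ is the vertex in its segment whose offset, in binary, consists of the first $j-1$ digits of $\tau(p)$, then a 1, then zeros. Its initial bit is digit $j$ of $\tau(p)$. These bits are uniform, and they are independent of the positions of the probes and of all queries and labels in earlier phases.

Phase $j$ takes these bits as $Y_\emptyset$ and performs all $2^L$ sweeps on the probes, with otherwise fresh randomness. Each rectangle of Lemma 8 is a pair of intervals, one in space and one in time. During its time interval, `Nature` negates all vertices from the first probe of its space interval to the last. The label seen at $p$ in sweep $w$ is then $Y_w(p)$. Vertex 1 is never negated.

The phases contain $T'=J2^L|P|$ trials, and $T'+1\le n$ for large $n$. The sequence does not depend on the learner. Each rectangle costs at most four flips, so
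$$\mathbb E[D]\le12L\theta T'.$$

**The mistakes.** Fix a phase $j$ and a pair $(w,p)$. Condition on the earlier phases, on the first $j-1$ digits of all the integers $\tau(\cdot)$, and on the learner's coins. Given the systems and the other labels of phase $j$, a circuit of size $\operatorname{poly}(n)$ can run the learner up to its prediction for $(w,p)$. By Lemma 9, that prediction is correct with probability at most $\frac12+\frac1{10}$. In particular $\mathbb E[M]\ge T'/4$.

On the other hand, $A\Phi_1\log n\le6AJ|P|\le T'/8$. Averaging the guarantee of Definition 4 over our random sequence gives
$$T'/4\le T'/8+\mu\,(12L\theta T'+1).$$
By (2), $\theta T'\ge\theta m_1\ge1$. Hence $T'/8\le13\mu L\theta T'$, which is the claim. ∎

**Proof of Theorem 5.** We may assume $A\ge1$. Let $L=\lceil\log(48A)\rceil$ and $r=\lceil3/\varepsilon\rceil$, which are constants. Set
$$\Delta=\big\lfloor n^{1/(4r^L)}\big\rfloor,\qquad N_{L+1}=\Delta,$$
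and for $\ell=L,\dots,1$ set
$$N_\ell=N_{\ell+1}^{\,r},\qquad m_\ell=\Delta N_\ell,\qquad\eta_\ell=N_\ell^{-\varepsilon}.$$
Then (2) holds with $\theta=1/\Delta$. We claim that
$$\prod_{j\ge\ell}m_j\le N_\ell^{1+\varepsilon}.\tag{6}$$
This is trivial for $\ell=L+1$. If it holds for $\ell+1$, then the product is at most
$$\Delta N_\ell N_{\ell+1}^2\le N_\ell N_{\ell+1}^3=N_\ell^{1+3/r}\le N_\ell^{1+\varepsilon}.$$
In particular, $|P|\le N_1^2=\Delta^{2r^L}\le\sqrt n$.

Let the $G_{\ell,q}$ be independent lists of $m_\ell$ random triples, distributed as in Assumption 1 and then stably sorted by third entry. We reduce a single instance of Assumption 1 on $N_\ell$ variables to the level-$\ell$ challenge.

By (6), the instance can be cut into disjoint lists of $m_\ell$ equations, one for each $q$, with any remainder discarded. For each $q$ draw a uniform $s_q\in\mathbb F_2^{N_\ell}$. Add $s_q(a)+s_q(b)+s_q(c)$ to the bit of every triple $(a,b,c)$ in list $q$, and sort the list. If the bits were a sample with secret $s$, the lists now carry samples with the independent uniform secrets $s+s_q$. If the bits were uniform, they remain uniform.

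Since $N_\ell=n^{\Omega(1)}$, Assumption 1 bounds the advantage of circuits of size $n^C$ by $o(1)$. The family is therefore hard. Lemma 11 gives $\mu\ge\Delta/(104L)$, which is at least $n^{1/(5r^L)}$ for large $n$. ∎

**Proof of Theorem 6.** Let $L=\lceil\log(48A)\rceil$. Then $L\le8\log A$ and $L\le\sqrt{\log n}+7$. Set
$$N=\lfloor n^{1/(4L)}\rfloor,\qquad m=\lceil N^{1+\varepsilon}\rceil,\qquad\theta=N^{-\varepsilon}.$$
On every level use $N_\ell=N$, $m_\ell=m$ and $\eta_\ell=\theta$, and let every $G_{\ell,q}$ be $G_N$ sorted by third entry. For large $n$, condition (2) holds and $|P|\le N^{2L}\le\sqrt n$.

For large $n$ we also have $\log N\ge\frac15\sqrt{\log n}$, that is, $n\le N^{25\log N}$. Each challenge consists of at most $n$ independent samples of $G_N$. Suppose that a circuit of size $n^C$ had advantage more than $1/(10L)$ on it. Replacing the samples by uniform bits one at a time would give a circuit of size $\operatorname{poly}(n)$ with advantage more than $1/(10Ln)$ on a single sample. This contradicts Assumption 2, so the family is hard.

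Lemma 11 gives $\mu\ge N^\varepsilon/(104L)$. Since $n^{1/L}\ge2^{\Omega(\sqrt{\log n})}$ and $L=O(\sqrt{\log n})$, for large $n$ this is at least $n^{\varepsilon/(5L)}\ge n^{\varepsilon/(40\log A)}$. ∎

## E Proof of Corollary 7

Let $L=\lfloor\sqrt{(\varepsilon/5)\log K}\rfloor$. Let $N$ be the largest integer for which $m=\lceil N^{1+\varepsilon}\rceil$ satisfies $2m^L\le K$. With these values use the construction from the proof of Theorem 6, so that $\theta=N^{-\varepsilon}$ and $|P|=m^L$. Throughout, $K$ is large.

Maximality of $N$ gives $2(N+1)^{2L}>K$, and hence $\varepsilon\log N\ge2L$. It follows that $\theta\le4^{-L}$ and $K\le N^{O(\log N)}$. Increasing $N$ by one multiplies $m^L$ by $1+O(L/N)$, so $K/4\le|P|\le K/2$. As in the proof of Theorem 6, circuits of size $\operatorname{poly}(K)$ have advantage at most $1/(10L)$ on each challenge.

Perform the $2^L$ sweeps one after another. Represent $(w,p)$ by the grid point whose coordinates are the rank of $p$ in $P$ and the time at which sweep $w$ visits $p$. Give this point the label $Y_w(p)$.

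The root vector contributes at most $|P|$ vertical strips to this labeling. By Lemma 8, the expected number of further rectangles is at most $3L\theta2^L|P|=o(|P|)$. With probability $1-o(1)$, the labels therefore agree with a member of $\mathcal R_K$.

Suppose that a polynomial-time PAC learner uses at most $2^L|P|/20$ examples. To predict $Y_w(p)$, draw its examples uniformly from the $2^L|P|$ points. If $(w,p)$ is drawn, output 0. Otherwise run the learner and evaluate its hypothesis at $(w,p)$. Averaged over a uniform $(w,p)$, this predictor is correct with probability at least
$$1-\tfrac1{20}-\tfrac1{10}-\tfrac1{10}-o(1)>0.7.$$
Lemma 9 bounds the same probability by $0.6$ for every $(w,p)$, a contradiction. The learner thus uses more than $2^LK/80$ examples. ∎

## F Proof of Theorem 10

We first analyze (5), following the log-determinant argument of [10]. An assignment $f$ of signs to cells *violates* $(z,z',\sigma)$ if $f(z)f(z')\ne\sigma$.

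**Lemma 12.** *Suppose that $k$ cells have been created in an epoch, and that some assignment violates at most $\rho$ entries of $Q$. Then $|Q|\le4\rho+12k$.*

*Proof.* Let $X$ be feasible, let $W=I+X$, and let $E$ be symmetric. The second derivative of $\ln\det$ at $W$ in direction $E$ is $-\|W^{-1/2}EW^{-1/2}\|_F^2$. The columns of $W^{1/2}$ have squared length $W_{zz}=2$, so
$$|E_{zz'}|\le2\,\|W^{-1/2}EW^{-1/2}\|_F.$$
The second derivative of $F$ in direction $E$ is therefore at most $-2E_{zz'}^2$. By optimality of $X^*$, every feasible $X$ and every pair $z,z'$ satisfy
$$F(X)\le F(X^*)-(X_{zz'}-X^*_{zz'})^2.\tag{7}$$

Consider the potential $\Psi=\max F-8k\ln2$, which starts at 0. Creating a cell does not change $\Psi$. Indeed, by Fischer's inequality the new row and column multiply $\det(I+X)$ by at most 2, with equality when their off-diagonal entries vanish.

A triple $(z,z',\sigma)$ is appended only if $\sigma\widetilde X_{zz'}\le0$, and then $\sigma X^*_{zz'}\le\frac14$. By (7), appending it raises $\Psi$ by at most $\frac14+\max_x(x-x^2)=\frac12$. Hence $\Psi\le|Q|/2$.

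For the given assignment $f$, the feasible matrix $ff^\top$ shows that $\Psi\ge|Q|-2\rho-8k\ln2$. The lemma follows because $16\ln2<12$. ∎

Fix an epoch. Let $M_e\le B$ be its number of mistakes, and let $\lambda=\lceil\log n\rceil$. Write each change of labeling between two of its trials as a shortest sequence of flips, and let $D_e$ be the total number of these flips.

**Counting cells and blocks.** A retirement takes 48 mistakes and creates at most two cells, so $k\le1+M_e/24$. There are never more than $B\le b^2$ live cells. After the first split, every block has at least $b$ live cells. Hence at most $b$ blocks exist at any time, and at most $2b$ are created in the epoch. Only the first mistake in a block fails to add an entry to $Q$, so
$$M_e\le|Q|+2b.\tag{8}$$

**Removing the signs of the blocks.** We define vectors $g_t\in\{-1,1\}^n$, starting from all ones on the first trial of the epoch. For each flip at $a$ between trials $t$ and $t+1$, negate $g$ on those blocks of trial $t+1$ that lie entirely within $[a,n]$. Blocks are only ever split, so $g_t$ is constant on each block of trial $t$.

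Put $h_t(v)=u_t(v)g_t(v)$. A flip at $a$ changes $h$ only in the block that contains both $a-1$ and $a$, if there is one.

Call a cell *good* if $h_t(v)$ takes a single value over all vertices $v$ in its interval and all trials $t$ on which it is live. Let $f$ assign that value to each good cell, and 1 to every other cell. A cell that is not good is of one of two kinds.

1. Its interval contains an edge that is cut at some time in the epoch. There are at most $\Phi_{\max}+D_e$ such edges. Each lies inside at most $\lambda$ cells, because an interval with more than one vertex is halved when its cell retires.
2. It is live in the one block where some flip changes $h$. There are at most $2b$ such cells per flip.

**Counting violations.** An entry of $Q$ comes from two consecutive mistakes $s<t$ in one block. Let $z'$ and $z$ be their cells. If both cells are good, then
$$y_sy_t=f(z')f(z)\,g_s(i_s)\,g_t(i_t).$$
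Such an entry can be violated only if a flip occurs between trials $s$ and $t$. A given flip lies between at most one such pair of trials in each of the at most $b$ current blocks. This accounts for at most $bD_e$ violations.

Each cell receives at most 48 mistakes, and each mistake takes part in at most two entries. So $f$ violates at most
$$\rho=96\big((\Phi_{\max}+D_e)\lambda+2bD_e\big)+bD_e$$
entries. Lemma 12 and (8) give $M_e\le4\rho+12+M_e/2+2b$, that is,
$$M_e\le4b+24+768\,\Phi_{\max}\lambda+D_e\,(768\lambda+1544b).\tag{9}$$

**Summing over epochs.** Suppose that
$$4096(\Phi_{\max}+1)\lambda\le B\le8192(\Phi_{\max}+1)\lambda.\tag{10}$$
Then the first three terms of (9) sum to at most $B/2$. Every completed epoch has $M_e=B$, and therefore $B\le2D_e(768\lambda+1544b)$. The last epoch has at most $B$ mistakes. Hence
$$M\le B+O\big(D(\lambda+\sqrt B)\big).$$
Since $\Phi_{\max}\le\Phi_1+D$, this is the bound in the theorem.

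Finally, one of the values $B=4096\lambda\cdot2^i$, for $i=0,\dots,\lambda$, satisfies (10). Weighted Majority [24] over these $\lambda+1$ copies makes $O(M^*+\log(\lambda+1))$ mistakes, where $M^*$ is the number made by the best copy.

Each copy has $O(n\log n)$ cells and entries of $Q$. By (7), a feasible matrix whose value is within $1/16$ of the optimum of the concave program (5) serves as $\widetilde X$. Such a matrix can be computed in $\operatorname{poly}(n)$ time by the ellipsoid method. ∎
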